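# Smooth Kernels Can Slow Instrumental Variable Estimation of Distributional Causal Effects to a Logarithmic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interventional distribution functions of a binary treatment can be estimated by making their probability integral transform residuals uniform and independent of an instrument. The estimator DIVE of Kook and Pfister does this by minimizing the sum of a Cramér–von Mises criterion and a kernel independence criterion. Its consistency has been studied in a fixed finite-dimensional model. In this work, we determine how far that guarantee extends to general distribution functions. If the instrument is uniformly relevant across ranks, minimizers over all continuous distribution functions have error $O_P((\log n)^{-1/2})$ for the Gaussian kernel used in DIVE. Our main result is a matching lower bound for every global minimizer. It holds at each fixed distribution with a smooth first stage in which an instrument with at least three values acts through a single score. This includes unconfounded examples. For the same distributions and a Matérn kernel of smoothness $\nu\ge1/2$, the exact $L^2$ rate is $n^{-\min\{1/2,\,2/(4\nu+1)\}}$, which is root-$n$ if and only if $\nu\le3/4$. In an explicit example, the logarithmic rate also occurs for DIVE's Bernstein parametrization, once its order and coefficient bound exceed a power of $\log n$.

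## 1 Introduction

An instrumental variable (IV) can reveal how a treatment changes the whole distribution of a response. Under rank similarity, the rank of the response within its interventional distribution is uniform and independent of the instrument (Chernozhukov and Hansen, 2005). For a binary treatment and a sufficiently relevant instrument, this identifies both interventional cumulative distribution functions (CDFs; see also Vuong and Xu, 2017). Under regularity conditions, quantile effects can then be estimated at the rate $n^{-1/2}$ (Chernozhukov and Hansen, 2006).

One way to use such a restriction is to minimize a measure of dependence between residuals and instruments. Brown and Wegkamp (2002) and Poirier (2017) obtain root-$n$ estimators of finite-dimensional parameters from independence restrictions. Dunker (2021) derives rates for regularized nonparametric estimators. Saengkyongam et al. (2022) minimize the Hilbert–Schmidt independence criterion (HSIC; Gretton et al., 2007) and prove consistency over a compact finite-dimensional class.

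Our starting point is the distributional IV estimator (DIVE) of Kook and Pfister (2024). It combines HSIC with a Cramér–von Mises (CvM) criterion and fits both CDFs with Bernstein polynomials. Their Proposition 3 states consistency when the true CDFs lie in a Bernstein model of fixed order. Since the method is meant to be nonparametric, one would like to let the order grow, or remove the parametrization, and obtain a rate. To our knowledge, neither upper nor lower rates are available.

In this work, we give both. The table summarizes the $L^2$ error of global minimizers over all continuous CDFs.

| Residual kernel | Worst case under uniform relevance (Assumption 1) | Each fixed law with a smooth single-score first stage (Assumption 2) |
|---|---|---|
| Matérn, $1/2\le\nu\le3/4$ | $n^{-1/(2\nu+1)}$ | $n^{-1/2}$ |
| Matérn, $\nu>3/4$ | $n^{-1/(2\nu+1)}$ | $n^{-2/(4\nu+1)}$ |
| Gaussian, as in DIVE | $(\log n)^{-1/2}$ | $(\log n)^{-1/2}$ |

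The parametric assumption can therefore be dropped, but with the Gaussian kernel no polynomial rate can be added in general. The kernel is responsible, since the Laplace kernel ($\nu=1/2$) gives the root-$n$ rate on the same data. We also show that no deterministic choice of Bernstein orders gives a polynomial rate in both of two explicit models, provided the coefficient bound is at least $(\log n)^3$.

Section 2 defines the loss. Section 3 presents the assumptions and rates and relates them to ill-posed inverse problems. Section 4 treats the Bernstein parametrization, and Section 5 discusses limitations. Proofs and auxiliary results are in Appendices A and B.

## 2 The distributional IV loss

We use one consequence of the causal model. It holds under rank similarity in the IV structural causal model of Kook and Pfister (2024).

**Setting 1.** We observe $n$ independent copies of $(Z,D,Y)$, with $D\in\{0,1\}$ and $Y\in\mathbb R$. The interventional CDFs $F_0^*,F_1^*$ are continuous, and $U:=F_D^*(Y)$ is uniform on $(0,1)$ and independent of $Z$. The instrument kernel $k_Z$ is bounded and measurable, with separable reproducing kernel Hilbert space $\mathcal H$. We write $\xi:=k_Z(Z,\cdot)-\mathbb E\,k_Z(Z,\cdot)$.

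**Definition 1 (Loss; Kook and Pfister, 2024).** Fix $\lambda>0$. A *candidate* is a pair $F=(F_0,F_1)$ of continuous nondecreasing functions $\mathbb R\to[0,1]$. Let $R_i:=F_{D_i}(Y_i)$ be its residuals and $\widehat G$ their empirical CDF. With bars denoting sample means, its loss is
$$
\ell(F):=\int_0^1(\widehat G(v)-v)^2\,dv+\frac{\lambda}{n^2}\sum_{i,j}k_R(R_i,R_j)\langle\xi_i-\bar\xi,\xi_j-\bar\xi\rangle. \tag{1}
$$

The first term is the empirical CvM criterion, and the second is $\lambda$ times the empirical HSIC.

### 2.1 Kernels, minimizers and errors

We take $k_R(u,v)=\kappa(T(u)-T(v))$, where $\kappa(x)=\int e^{i\omega x}\Lambda(\omega)\,d\omega$ has a fixed bandwidth. There are two cases.

- **(G)** $T=\Phi^{-1}$ is the standard normal quantile function and $\kappa(x)=e^{-x^2/(2\sigma^2)}$. This is the choice made in DIVE. We set $\ell(F)=\infty$ if a residual equals $0$ or $1$.
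- **(M)** $T$ is the identity and $\kappa$ is a Matérn kernel of smoothness $\nu\ge1/2$. Then $\Lambda(\omega)\asymp(1+\omega^2)^{-s}$ with $s:=\nu+1/2$.

**Definition 2 (Minimizers and rates).** A *minimizer* over a class of candidates is a member whose loss is within $n^{-3/2}$ of the infimum. Unless specified otherwise, the class consists of all pairs of continuous CDFs. Define
$$
\operatorname{err}_\infty(F):=\max_d\sup_y|F_d(y)-F_d^*(y)|,\qquad
\operatorname{err}_2(F):=\max_d\Big(\int(F_d-F_d^*)^2\,dF_d^*\Big)^{1/2}.
$$
An error has *exact rate* $r_n$ if, for each $\alpha>0$, there are $0<c<C$ with the following property. For all large $n$, with probability at least $1-\alpha$, the error of every minimizer lies in $[cr_n,Cr_n]$.

The tolerance only ensures existence. All our bounds, including those written with $O_P$, hold simultaneously for all minimizers. In particular, they hold for exact minimizers whenever these exist.

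## 3 Convergence rates

### 3.1 First-stage assumptions

Let $a(u):=\mathbb P(D=1\mid U=u)$. For the upper bounds, some function of the instrument must predict the treatment at every rank.

**Assumption 1 (Uniform relevance).** There are a unit vector $e\in\mathcal H$ and $b_0>0$ such that $b(u):=\operatorname{Cov}(e(Z),D\mid U=u)\ge b_0$ for almost all $u$.

For the exact rates, we consider instruments that act in one direction of $\mathcal H$ but vary in more than one.

**Assumption 2 (Smooth single-score first stage).** Assumption 1 holds, and:

1. $\mathbb E[\xi D\mid U=u]=b(u)e$ for almost all $u$.
2. $\zeta:=\xi-\langle\xi,e\rangle e$ is not almost surely zero.
3. $a,b\in C^2[0,1]$ and $0<a<1$ on $[0,1]$.

Suppose that $k_Z$ is the discrete or Gaussian kernel and that $Z$ has at least three support points. Then Assumption 2 holds whenever
$$
\mathbb P(D=1\mid Z=z,U=u)=a(u)+\tilde b(u)\,\pi(z), \tag{2}
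$$
where $\pi(Z)$ is centered and nonconstant, $a,\tilde b\in C^2[0,1]$, $0<a<1$ and $\tilde b>0$. Indeed, $e$ is proportional to $\mathbb E[\xi\pi(Z)]$, which is nonzero because the kernel is characteristic. Moreover, the features of three distinct points are not collinear, so $\zeta\not\equiv0$.

Model (2) allows confounding through $a$ and $\tilde b$. The first stage of a binary instrument has this form, and keeps it when an independent coin flip is appended to the instrument.

**Example 1 (No confounding).** Let $Z$ be uniform on $\{1,2,3\}$, equipped with the discrete kernel, and let $\mathbb P(D=1\mid Z)=Z/4$. Let $Y=(F_D^*)^{-1}(U)$, with $U$ uniform and independent of $(Z,D)$. Assumption 2 holds with constant $a$ and $b$. The rank invariance and relevance assumptions of Kook and Pfister (2024) hold as well. The within-group empirical CDFs have uniform error $O_P(n^{-1/2})$.

### 3.2 Upper bounds

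The first result gives consistency without any smoothness of $F_0^*,F_1^*$ beyond continuity. It is proved in Appendix A.2.

**Theorem 1 (Nonparametric consistency).** Under Setting 1 and Assumption 1, minimizers satisfy
$$
\operatorname{err}_\infty=O_P\big((\log n)^{-1/2}\big)\ \text{ in case (G)},\qquad
\operatorname{err}_2=O_P\big(n^{-1/(2\nu+1)}\big)\ \text{ in case (M)}.
$$
For given kernels, $\lambda$ and $b_0$, the bounds are uniform over all such distributions.

The Matérn bound cannot be improved uniformly, as we prove in Appendix A.4.

**Proposition 1 (Worst case).** In case (M), there is a sequence of distributions along which $\operatorname{err}_2$ has exact rate $n^{-1/(2\nu+1)}$. They satisfy Setting 1 and Assumption 1 with a three-valued instrument, the discrete kernel $k_Z$ and $b_0=1/12$.

### 3.3 Exact rates

Our main result concerns a single distribution that does not change with $n$. It is proved in Appendix A.3.

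**Theorem 2 (Exact rates).** Assume Setting 1 and Assumption 2.

1. In case (G), both $\operatorname{err}_2$ and $\operatorname{err}_\infty$ have exact rate $(\log n)^{-1/2}$.
2. In case (M), $\operatorname{err}_2$ has exact rate $n^{-1/2}$ if $\nu\le3/4$, and exact rate $n^{-2/(4\nu+1)}$ if $\nu>3/4$.

The mechanism is as follows. Perturb $F_0^*$ and $F_1^*$ in opposite directions by an oscillation whose amplitude and wavelength are of order $1/m$. This can be done while keeping the population residuals exactly uniform, so the CvM term barely changes. In the direction $e$, HSIC increases by at most order $m^{-2\nu-1}$ in case (M) and $e^{-cm^2}$ in case (G).

In the directions orthogonal to $e$, HSIC consists of sampling noise only. The oscillation has about $m$ free signs, and fitting them to this noise lowers the loss by order $n^{-1}m^{-1/2}$. Gain and cost balance when $1/m$ is the stated rate. Candidates much closer to the truth cannot gain as much, so they are not minimizers. The threshold $\nu=3/4$ is where the balancing amplitude reaches $n^{-1/2}$.

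### 3.4 Relation to ill-posed inverse problems

Slow rates are familiar in nonparametric IV regression, including for kernel methods (Dikkala et al., 2020; Beyhum et al., 2023; Meunier et al., 2024). There they arise from inverting a conditional expectation operator. Our problem is well posed: inequality (6) below bounds the error by the violation of the moment equations. Lower bounds for estimating the value of HSIC (Cribeiro-Ramallo et al., 2026) also address a different question from the location of its minimizers.

Our proof borrows two ideas. Hiding an oscillation from a smooth kernel is standard in deconvolution (Carroll and Hall, 1988; Fan, 1991). On its own, this shows only that some inaccurate candidates have small loss. To exclude all accurate candidates, we compare the noise that can be fitted at different distances from the truth, as Chatterjee (2014) does for constrained least squares. Birgé and Massart (1993) showed that minimum contrast estimators can be suboptimal over very large classes. Here the same class yields the root-$n$ rate under another kernel.

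## 4 The Bernstein parametrization

For a response in $[-1,1]$, let $\mathcal F_{M,B}$ consist of the functions $\Phi\circ P$, extended as constants outside $[-1,1]$. Here $P$ ranges over polynomials whose Bernstein coefficients of order $M$ on $[-1,1]$ are nondecreasing and smaller than $B$ in absolute value. DIVE minimizes (1) over $\mathcal F_{M,B}^2$. A polylogarithmic order already produces the slow rate (Appendix A.5).

**Theorem 3 (Growing order).** Assume Setting 1, case (G), and Assumption 2 with constant $a$ and $b$. For some $\mu_0,\mu_1\in\mathbb R$, let
$$
F_d^*(y)=\Phi\Big(\frac{y}{1-y^2}-\mu_d\Big),\qquad -1<y<1.
$$
There is a constant $C_1$ such that the following holds whenever $M_n\ge(\log n)^{C_1}$ and $B_n\ge(\log n)^3$. For large $n$, the class $\mathcal F_{M_n,B_n}^2$ contains a pair with $\operatorname{err}_\infty\le1/n$. For minimizers over this class, both $\operatorname{err}_2$ and $\operatorname{err}_\infty$ have exact rate $(\log n)^{-1/2}$.

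Smaller orders incur approximation error instead (Appendix A.6).

**Corollary 1 (No polynomial rate).** For every odd $p\ge3$, there are $C_p>0$ and two distributions $\mathbb P_1,\mathbb P_2$ as in Example 1, with $C^{p-1}$ interventional CDFs, that have the following property. For all deterministic sequences $M_n\ge1$ and $B_n\ge(\log n)^3$, minimizers over $\mathcal F_{M_n,B_n}^2$ in case (G) satisfy
$$
\max_{j\in\{1,2\}}\mathbb P_j\big(\operatorname{err}_\infty\ge(\log n)^{-C_p}\big)\to1.
$$

## 5 Discussion and outlook

Under uniform relevance, the distributional IV loss is consistent over all continuous CDFs for the kernels considered here, but its accuracy depends strongly on the kernel. Among these kernels, only the Laplace kernel gives the root-$n$ rate uniformly under Assumption 1.

Our results concern global minimizers with fixed $\lambda$ and bandwidth. They do not cover a fixed, correctly specified Bernstein model, a data-driven order, or gradient descent with early stopping. They are therefore compatible with the simulations of Kook and Pfister (2024), which use a fixed order and early stopping. Whether early stopping restores a polynomial rate is open. We have also not determined the exact rates for a binary instrument, where $\zeta=0$, or for fixed first stages that act in several directions.

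## Appendix A. Proofs

Positive constants $c,C$ may change between lines. They do not depend on $n$, the candidate, or the parameters $m,\eta,\varepsilon,\varsigma$ introduced below. We write $\mathfrak F$ for the Fourier transform, $H^j$ for the $L^2$-Sobolev spaces on $\mathbb R$, $\mathcal I:=T((0,1))$ and $X_i:=T(U_i)$. In case (G), Mills' ratio gives $|T^{(j)}(v)|\le C(v(1-v))^{-j}$ for $j=1,2,3$.

### A.1 Decomposition of the loss

For a Hilbert-valued function $f$ on $(0,1)$, let $\tilde f:=f\circ T^{-1}$ on $\mathcal I$ and $\tilde f:=0$ elsewhere. Define
$$
\|f\|_\kappa^2:=\int\omega^2\|\mathfrak F\tilde f(\omega)\|^2\Lambda(\omega)\,d\omega, \tag{3}
$$
with associated inner product $\langle\cdot,\cdot\rangle_\kappa$. Since $\omega^2\Lambda(\omega)$ is bounded,
$$
\|f\|_\kappa^2\le C\int_0^1\|f(v)\|^2\,T'(v)\,dv. \tag{4}
$$

For a candidate with finite loss, put
$$
\Gamma(v):=\frac1n\sum_i\mathbf 1(R_i\le v)(\xi_i-\bar\xi),\qquad L:=\langle\Gamma,e\rangle.
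$$
The function $\tilde\Gamma$ has compact support, and its derivative has atoms $(\xi_i-\bar\xi)/n$ at $T(R_i)$. The empirical HSIC therefore equals $\|\Gamma\|_\kappa^2$. Thus
$$
\ell(F)=Q(F)+\lambda\|\Gamma-Le\|_\kappa^2,\qquad Q(F):=\|\widehat G-\mathrm{id}\|_2^2+\lambda\|L\|_\kappa^2 .
$$

We describe a candidate on the rank scale by
$$
\chi_d(v):=\int\mathbf 1(F_d\le v)\,dF_d^*,\qquad\chi:=(\chi_0,\chi_1),\qquad\Delta(v):=\max_d|\chi_d(v)-v|.
$$
By Lemma 1, $R_i\le v$ is equivalent to $U_i\le\chi_{D_i}(v)$, and $\|\Delta\|_q$ is within a factor two of $\operatorname{err}_q$.

Identify $\mathbb R\times\mathcal H$ with $\mathbb R^2\times e^\perp$. For $t=(t_0,t_1)\in[0,1]^2$, define $A(t)\in\mathbb R^2$ and $N(t)\in e^\perp$ by
$$
(A(t),N(t)):=\sqrt n\Big[\frac1n\sum_i\mathbf 1(U_i\le t_{D_i})(1,\xi_i-\bar\xi)-\mathbb E\,\mathbf 1(U\le t_D)(1,\xi)\Big].
$$
Write $A^\circ(v):=A(v,v)$ and $N^\circ(v):=N(v,v)$. Both vanish at $0$ and $1$. Since $\mathbb E[\xi\mid U]=0$,
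$$
(\widehat G,L)=\Psi\circ\chi+n^{-1/2}A\circ\chi,\qquad
\Psi(t):=\Big(\int_0^{t_0}(1-a)+\int_0^{t_1}a,\ \int_{t_0}^{t_1}b\Big). \tag{5}
$$
The number $\Psi_1(t)$ lies between $t_0$ and $t_1$, and $|\Psi_2(t)|\ge b_0|t_1-t_0|$. Lemma 2 gives $\sup|A|=O_P(1)$. Hence, uniformly in $F$ and $v$,
$$
\Delta(v)\le|\widehat G(v)-v|+|L(v)|/b_0+O_P(n^{-1/2}). \tag{6}
$$

### A.2 Proof of Theorem 1

At the truth, $\chi(v)=(v,v)$ and $\sqrt n(\Gamma-Le)=N^\circ$. Lemma 2, applied at $0$ and $1$, gives $\mathbb E|A^\circ(v)|^2+\mathbb E\|N^\circ(v)\|^2\le Cv(1-v)$. By (4), $\mathbb E\,\ell(F^*)\le C/n$. Minimizers therefore satisfy $Q=O_P(1/n)$.

By (6), it remains to bound $L$. We use an Esseen-type smoothing argument. Let $K$ be a Schwartz function with $\int K=1$, whose Fourier transform is bounded by one and supported in $[-1,1]$. Put $K_m:=mK(m\,\cdot)$ for $m\ge1$. Since $\xi$ is bounded, the increments of $L$ are at most $C$ times those of $\widehat G$.

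**Case (M).** The increment bound gives $\|\tilde L(\cdot+t)-\tilde L\|_2\le C(|t|+Q^{1/2})$. It follows that $\|\tilde L-\tilde L*K_m\|_2\le C(1/m+Q^{1/2})$.

Since $\tilde L$ is supported in $[0,1]$, we have $|\mathfrak F\tilde L|\le\|L\|_2$. Frequencies $|\omega|\le1/2$ thus contribute at most $\|L\|_2/2$ to $\|\tilde L*K_m\|_2$. By (3), the remaining frequencies contribute at most $Cm^{s-1}\|L\|_\kappa$. Consequently,
$$
\|L\|_2\le C\big(1/m+m^{s-1}Q^{1/2}\big).
$$
If $Q\le1$, choose $m=Q^{-1/(2s)}$. If $Q>1$, use that $L$ is bounded. In either case, uniformly over candidates,
$$
\operatorname{err}_2(F)\le C\,Q(F)^{1/(2s)}+O_P(n^{-1/2}). \tag{7}
$$

**Case (G).** Monotonicity of $\widehat G$ gives $\|\widehat G-\mathrm{id}\|_\infty\le(3Q)^{1/3}$. By the increment bound, both $\|\tilde L-\tilde L*K_m\|_\infty$ and $\sup_{|x|\ge m}|\tilde L(x)|$ are at most $C(1/m+Q^{1/3})$. Cauchy–Schwarz in (3) gives
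$$
\|(\tilde L*K_m)'\|_\infty\le Cm^{1/2}e^{\sigma^2m^2/4}\|L\|_\kappa.
$$
Integrating from $-m$, we obtain
$$
\|L\|_\infty\le C\big(1/m+Q^{1/3}+m^{3/2}e^{\sigma^2m^2/4}Q^{1/2}\big).
$$
Take $m=\sqrt{\log n}/\sigma$. Then any candidates with $Q=O_P(1/n)$ have $\operatorname{err}_\infty=O_P((\log n)^{-1/2})$.

All constants depend only on the kernels, $\lambda$ and $b_0$. ∎

### A.3 Proof of Theorem 2

Assumption 2 implies $\mathbb E[\zeta\mathbf 1(D=d)\mid U]=0$. Hence $\sqrt n(\Gamma-Le)=N\circ\chi$ for every candidate. We work with the centered loss
$$
\mathcal E(F):=n\ell(F)-\lambda\|N^\circ\|_\kappa^2=nQ(F)+2\lambda I(\chi)+\lambda\|N\circ\chi-N^\circ\|_\kappa^2, \tag{8}
$$
where $I(\chi):=\langle N^\circ,N\circ\chi-N^\circ\rangle_\kappa$. Minimizers are within $n^{-1/2}$ of the infimum of $\mathcal E$. With $W(x):=n^{-1/2}\sum_i\kappa(x-X_i)(\zeta_i-\bar\zeta)$, we have
$$
\begin{aligned}
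I(\chi)&=\frac1{\sqrt n}\sum_i\langle W(T(R_i))-W(X_i),\zeta_i-\bar\zeta\rangle\\
&=-\int_{\mathcal I}\langle W'(x),(N\circ\chi-N^\circ)(T^{-1}x)\rangle\,dx.
\end{aligned} \tag{9}
$$
Step 1 bounds the gain available near the truth. Steps 2–4 construct a candidate with a larger gain. Steps 5 and 6 deduce the rates.

**Step 1 (Gain near the truth).** The $\zeta_i$ are centered and independent of the $X_i$. Hence
$$
\mathbb E\|W'(x)\|^2\le C\,\mathbb E\,\kappa'(x-X_1)^2=:\upsilon(x)^2.
$$
The function $\upsilon$ is bounded because $\kappa$ is Lipschitz. It has Gaussian tails in case (G), so it is integrable on $\mathcal I$ in both cases. In particular, the $L^1(\mathcal I)$ and $L^2(\mathcal I)$ norms of $W'$ are $O_P(1)$.

For $\varepsilon\in[1/n,1]$, Lemma 2(ii) gives $\|N\circ\chi-N^\circ\|\le V_\varepsilon+\Delta/\sqrt\varepsilon$ pointwise. By (9) and Cauchy–Schwarz, there is a random variable $K_\varepsilon\ge0$ with $\mathbb EK_\varepsilon\le C$ such that all candidates satisfy
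$$
|I(\chi)|\le K_\varepsilon\sqrt\varepsilon+\frac1{\sqrt\varepsilon}\int_{\mathcal I}\|W'(x)\|\,\Delta(T^{-1}x)\,dx. \tag{10}
$$

**Step 2 (Candidates with prescribed moments).** Extend $a,b$ to $C^2$ functions on $\mathbb R$ with bounded derivatives, $c\le a\le1-c$ and $c\le b\le C$. The Jacobian determinant of $\Psi$ is
$$
(1-a(t_0))b(t_1)+a(t_1)b(t_0)\ge c.
$$
By Hadamard's theorem, a $C^1$ map of $\mathbb R^2$ with bounded inverse Jacobian is a diffeomorphism. So $\Psi$ has an inverse $\Theta=(\Theta_0,\Theta_1)$, whose derivatives of orders one to three are bounded. It satisfies $\Theta_d(v,0)=v$ and $\partial_2\Theta_d(v,0)=\beta_d(v)$, where $\beta_0:=-a/b$ and $\beta_1:=(1-a)/b$.

Let $m\ge2$ be an integer and $\eta\ge0$. Let $h$ be a Lipschitz function on $[0,1]$ with $h(0)=h(1)=0$, $|h|\le C/m$ and $|h'|\le C$. Let $\bar A$ be the piecewise linear interpolant of $A^\circ$ at the points $j/m$. Define
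$$
\chi^0(v):=\Theta(v,\eta h(v)),\qquad\chi(v):=\Theta\big((v,\eta h(v))-n^{-1/2}\bar A(v)\big).
$$
Suppose that $\eta+mn^{-1/2}\|A^\circ\|_\infty$ is below a sufficiently small constant. Then each $\chi_d$ and $\chi_d^0$ fixes $0$ and $1$, has derivative in $[1/2,3/2]$, and is within $1/m$ of the identity. Thus $F_d:=\chi_d^{-1}\circ F_d^*$ is a continuous CDF whose rank-scale function is $\chi_d$. By (5),
$$
(\widehat G-\mathrm{id},L)=(0,\eta h)+n^{-1/2}(A\circ\chi-\bar A).
$$

Put $\delta(v):=\min\{v,1-v,1/m\}$, so that $\Delta\le\delta$. In the notation of Lemma 2, both $|A\circ\chi-A^\circ|$ and $\|N\circ\chi-N^\circ\|$ are at most $\Omega(v,\delta(v))$ at $v$.

We also have $\mathbb E|A^\circ(v)-\bar A(v)|^2\le C\delta(v)$. Indeed, this difference is always at most $\Omega(v,1/m)$. For $v\le1/m$ it is at most $|A^\circ(v)|+mv|A^\circ(1/m)|$, and similarly near $1$. Since $\int_0^1\delta\,T'\le Cm^{-1}\log m$, inequality (4) yields, uniformly in $h$ and $\eta$,
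$$
nQ(F)+\lambda\|N\circ\chi-N^\circ\|_\kappa^2\le2\lambda n\eta^2\|h\|_\kappa^2+O_P(m^{-1}\log m). \tag{11}
$$

**Step 3 (Oscillations of small kernel norm).** In Steps 3–5, assume (G), or (M) with $\nu>3/4$. Let $J:=[1/3,2/3]$. We choose a frequency $m$ and an envelope $E$ as follows.

- In case (G), let $m:=\lceil C_0\sqrt{\log n}\rceil$ for a large constant $C_0$, and let $E(x):=e^{-2x^2}$.
- In case (M), let $m:=\lceil n^{2/(4s-1)}\rceil$, and let $E\in C_c^\infty((0,1))$ be positive on $J$.

In both cases $m\le n^{1/2-c}$ for large $n$. For small $\eta$, Step 2 therefore applies with probability tending to one.

Let $\rho\neq0$ have a smooth, even, nonnegative Fourier transform supported in $\{1\le|\omega|\le2\}$. Then $\rho$ is a real Schwartz function that is positive on $[-1/2,1/2]$. For signs $\varsigma\in\{-1,1\}^{m+1}$, put
$$
g(x)=g_\varsigma(x):=\frac1m\sum_{k=0}^m\varsigma_k\,\rho(mx-k),\qquad h:=(Eg)\circ T.
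$$
For $j\le2$, the $L^2$ and $L^\infty$ norms of $g^{(j)}$ are at most $Cm^{j-1}$. Thus $h$ meets the requirements of Step 2.

Moreover, $\mathfrak Fg$ vanishes on $(-m,m)$. Split (3) at $|\omega|=m/2$. For high frequencies use $\|(Eg)'\|_2\le C$. For low frequencies apply Cauchy–Schwarz to $\mathfrak FE*\mathfrak Fg$. This gives
$$
\|h\|_\kappa^2\le C\sup_{|\omega|\ge m/2}\Lambda(\omega)+C\int_{|\omega|\ge m/2}|\mathfrak FE|^2.
$$
The right side is at most $Ce^{-cm^2}$ in case (G) and $Cm^{-2s}$ in case (M). By the choice of $m$,
$$
n\|h\|_\kappa^2\le Cm^{-1/2}. \tag{12}
$$

**Step 4 (Fitting the signs to the noise).** All estimates in this step are uniform in $\varsigma$. We have $\|\chi-\chi^0\|_\infty=O_P(n^{-1/2})$, and $N$ is a sum of a function of $t_0$ and a function of $t_1$. Hence (9) and Lemma 2(iii) give $|I(\chi)-I(\chi^0)|=O_P(n^{-1/4+\gamma})$ for every $\gamma>0$. For small $\gamma$ this is $o_P(m^{-1/2})$, so it suffices to study $I(\chi^0)$.

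Let $\theta_d:=T\circ\chi_d^0\circ T^{-1}$, extended by the identity outside $\mathcal I$. Then $\theta_d(x)=x+\tau_d(x,\eta g(x))$, where
$$
\tau_d(x,y):=T\big(\Theta_d(T^{-1}x,yE(x))\big)-x.
$$
We have $\tau_d(x,0)=0$ and $\partial_y\tau_d=T'(\Theta_d)\,\partial_2\Theta_d\,E$.

For small $y_0$, the function $\partial_y\tau_d$ and its derivatives up to order two are bounded on $\mathbb R\times[-y_0,y_0]$. In case (M) this is immediate. In case (G), put $v=\Phi(x)$. The argument of $T'$ is within $\min\{v,1-v\}/2$ of $v$. Also, $E,E',E''$ are $O(v^3(1-v)^3)$, which offsets the growth of $T',T'',T'''$.

Let $q_d:=\partial_y\tau_d(\cdot,0)$. It is bounded and Lipschitz. Since $\beta_d$ does not vanish, $|q_d|\ge c$ on $J$. Taylor's formula gives, uniformly on $\mathbb R$,
$$
\theta_d-\mathrm{id}=\eta q_dg+O(\eta^2/m^2),\qquad\theta_d'-1=\eta(q_dg)'+O(\eta^2/m),\qquad\theta_d''=O(\eta m).
$$
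For small $\eta$, the displacement $w_d:=\theta_d^{-1}-\mathrm{id}$ therefore satisfies
$$
w_d=-\eta q_dg+O(\eta^2/m),\qquad w_d'=-\eta(q_dg)'+O(\eta^2). \tag{13}
$$

Consider the remainder $r_d:=W\circ\theta_d^{-1}-W+\eta q_dgW'$. Taylor's formula and (13) give $\|r_d\|_2\le C\|W\|_{H^2}\,\eta^2/m$. Its derivative is
$$
r_d'=(W'\circ\theta_d^{-1}-W')(1+w_d')+\big(w_d'+\eta(q_dg)'\big)W'+\eta q_dgW''.
$$
The first difference has norm at most $\int_{|y|\le C\eta/m}\|W''(x+y)\|\,dy$ at $x$. Hence $\|r_d'\|_2\le C\|W\|_{H^2}(\eta^2+1/m)$.

For the candidate given by $\chi^0$, we have $T(R_i)=\theta_{D_i}^{-1}(X_i)$. Lemma 3(ii) gives $\|W'\|_\infty\le C\|W\|_{H^2}=O_P(1)$. Dropping $\bar\zeta$ from the sum in (9) therefore changes it by $O_P(1/m)$. With the functional $\mathbb G$ from Lemma 3, part (i) of that lemma yields
$$
I(\chi^0)=-\eta\,\mathbb G\big((q_dg_\varsigma W')_d\big)+m^{-1/2}\big(\eta^2O_P(1)+o_P(1)\big).
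$$
The $O_P(1)$ term does not depend on $\eta$.

Choose $\varsigma$ to maximize the $\mathbb G$ term. Combining (8), (11) and (12), with $\Pi_n$ from Lemma 3,
$$
\mathcal E(F)\le m^{-1/2}\big(-2\lambda\eta\,\Pi_n(W')+\eta^2O_P(1)+o_P(1)\big).
$$
By Lemma 3(ii), $\Pi_n(W')$ is bounded away from zero in probability. Thus, for each $\alpha>0$ and each sufficiently small $\eta>0$, there is $c>0$ such that, for large $n$,
$$
\mathbb P\big(\mathcal E(F)\le-cm^{-1/2}\big)\ge1-\alpha. \tag{14}
$$

**Step 5 (Lower bounds).** On the event in (14), identity (8) forces $|I(\chi)|\ge c'm^{-1/2}$ for every minimizer. Apply (10) with $\varepsilon=\gamma/m$, for a small constant $\gamma$ chosen by Markov's inequality. With probability at least $1-2\alpha$, every minimizer then satisfies
$$
\int_{\mathcal I}\|W'(x)\|\,\Delta(T^{-1}x)\,dx\ge c''/m.
$$
In case (M), the left side is at most $O_P(1)\|\Delta\|_2$. This proves the lower bound.

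In case (G), for any $x_0>0$ the left side is at most
$$
\Phi'(x_0)^{-1/2}\|W'\|_2\|\Delta\|_2+\|\Delta\|_\infty\int_{|x|>x_0}\|W'(x)\|\,dx.
$$
By Theorem 1, $\|\Delta\|_\infty=O_P(1/m)$. The last integral has expectation at most $\int_{|x|>x_0}\upsilon$. For a large fixed $x_0$, the second term is therefore below $c''/(2m)$ with probability at least $1-\alpha$. So $m\operatorname{err}_2$ is bounded away from zero in probability. Together with $\operatorname{err}_2\le\operatorname{err}_\infty=O_P(1/m)$, this proves part 1.

**Step 6 (Remaining Matérn bounds).** Let $\varepsilon$ be the rate claimed in part 2. In both regimes, $\sqrt\varepsilon/n\le\varepsilon^{2s}$.

Minimizers satisfy $\mathcal E\le O_P(\sqrt\varepsilon)$. For $\nu>3/4$, this follows from (14). For $\nu\le3/4$, use Step 2 with $\eta=0$ and $m=\lfloor c\sqrt n\rfloor$. Its condition holds with probability at least $1-\alpha$ if $c$ is small. Then (10) and (11) give the claim.

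Put $x:=\operatorname{err}_2/\varepsilon$. By (8) and (10), minimizers satisfy
$$
nQ\le O_P(1)\sqrt\varepsilon\,(1+x).
$$
Inserting this in (7) gives $x\le O_P(1)(1+x)^{1/(2s)}$. Since $2s\ge2$, it follows that $x=O_P(1)$.

It remains to prove the lower bound for $\nu\le3/4$. We now know that $nQ=o_P(1)$. Lemma 2(ii) gives $\|A\circ\chi-A^\circ\|_2=o_P(1)$. Since $|\Psi_1\circ\chi-\mathrm{id}|\le\Delta$, the first coordinate of (5) yields
$$
\sqrt n\,\|\Delta\|_2\ge\|A_1^\circ\|_2-o_P(1).
$$
Here $A_1^\circ$ is the uniform empirical process. Its norm converges in law to that of a Brownian bridge, which is almost surely positive. ∎

### A.4 Proof of Proposition 1

Let $Z$ be uniform on three points. Then $\|\xi\|\le1$, and $\xi$ lies in a plane on which its covariance is one third of the identity. Let $e,e'$ be an orthonormal basis of this plane. For $\nu=1/2$, take $\mathbb P(D=1\mid Z,U)=\frac12+\frac14\langle\xi,e\rangle$ and apply Theorem 2.

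For $\nu>1/2$, let $m:=\lceil n^{1/(2s)}\rceil=o(\sqrt n)$ and
$$
\mathbb P(D=1\mid Z,U):=\tfrac12+\tfrac14\big\langle\xi,\ e+mn^{-1/2}\cos(mU)\,e'\big\rangle.
$$
Then $a=1/2$ and $b=1/12$, and Theorem 1 gives the upper bound. In this model $\sqrt n(\Gamma-Le)=N^\circ+\Xi$, where
$$
\Xi:=N\circ\chi-N^\circ+\tfrac1{12}\big(\sin(m\chi_1)-\sin(m\chi_0)\big)e'.
$$
The centered loss $\mathcal E=n\ell-\lambda\|N^\circ\|_\kappa^2$ equals $nQ+2\lambda\langle N^\circ,\Xi\rangle_\kappa+\lambda\|\Xi\|_\kappa^2$.

If $\operatorname{err}_2\le\gamma/m$, then (4) and Lemma 2(ii) give $\|\Xi\|_\kappa\le C\gamma+o_P(1)$. Uniformly over such candidates,
$$
\mathcal E\ge-\gamma\,O_P(1)-o_P(1).
$$

Now apply Step 2 of Appendix A.3 with $h(v)=\pm m^{-1}E(v)\cos(mv)$ and the envelope $E$ of case (M). That step uses only (5), Lemma 2 and the properties of $a,b$, so it is valid here. Splitting frequencies as in Step 3 gives $n\|h\|_\kappa^2\le Cnm^{-2s}\le C$.

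Up to $O_P(n^{-1/2})$, we have $\chi_1=\mathrm{id}+6\eta h$ and $\chi_0=\mathrm{id}-6\eta h$. The coefficient of $e'$ in the last term of $\Xi$ is therefore
$$
\pm\eta E\cos^2(m\,\cdot)+O(\eta^3)+o_P(1).
$$
Since $s>1$, we have $\omega^2\Lambda(\omega)\to0$, so $\|E\cos(2m\,\cdot)\|_\kappa\to0$. Together with (11), this gives
$$
\mathcal E\le\pm\lambda\eta\langle N^\circ,Ee'\rangle_\kappa+\eta^2O_P(1)+o_P(1).
$$

The inner product equals $n^{-1/2}\sum_i\psi(U_i)\langle\xi_i-\bar\xi,e'\rangle$ with $\psi:=\kappa*E'$. The function $\psi$ is not constant on $[0,1]$, because $\int\psi E'=\|E\|_\kappa^2>0$ while $\int E'=0$. The law of $(Z,U)$ does not depend on $n$, so the inner product has a nondegenerate normal limit.

Choose the favorable sign and a small $\eta$. Then $\mathcal E\le-c$ with probability at least $1-\alpha$. For small $\gamma$, with probability at least $1-2\alpha$, no minimizer can have $\operatorname{err}_2\le\gamma/m$. ∎

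### A.5 Proof of Theorem 3

Let $F$ be the candidate in (14). We construct $\Phi\circ P_d\in\mathcal F_{M_n,B_n}$ such that, with probability tending to one,
$$
\max_i\big|P_{D_i}(Y_i)-\Phi^{-1}(F_{D_i}(Y_i))\big|\le n^{-1/2}/\log n. \tag{15}
$$

This suffices for the following reason. The CvM criterion equals $\frac1{12n^2}+\frac1n\sum_i(R_{(i)}-\frac{i-1/2}{n})^2$, and the Gaussian feature map is Lipschitz. So $\sqrt\ell$ is Lipschitz in $(T(R_i))_i$ for the maximum norm. On the event in (14), $n\ell(F)\le\lambda\|N^\circ\|_\kappa^2=O_P(1)$. Hence (15) changes $\mathcal E$ by $O_P(1/\log n)=o_P(m^{-1/2})$, and (14) holds within the Bernstein class. Case (G) of Appendix A.2 and Step 5 of Appendix A.3 apply to arbitrary candidates, and give the rates.

Below, "polylog" means bounded by a fixed power of $\log n$. We may assume $\|A^\circ\|_\infty\le\log n$. Extend $a,b$ as constants, so that $\Theta$ is linear and $\chi_d^0=\mathrm{id}+\eta\beta_dh$. Write
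$$
\Phi^{-1}\circ\chi_d^{-1}\circ\Phi=\theta_d^{-1}+\epsilon_d.
$$

**Step 1 (The term $\epsilon_d$ is small).** Put $\delta_n:=mn^{-1/2}\log n$. We have $|\chi_d-\chi_d^0|(v)\le C\delta_nv(1-v)$ and $|\chi_d'-(\chi_d^0)'|\le C\delta_n$. By the bounds on $T',T''$ and Mills' ratio, the function $\Phi^{-1}\circ\chi_d\circ\Phi-\theta_d$ is bounded by $C\delta_n$. Its derivative at $x$ is bounded by $C\delta_n(1+|x|)$.

Since $\theta_d'\in[1/2,3/2]$ and $|\theta_d''|\le Cm$, we can pass to inverses. On any interval $[-x_0,x_0]$ with $x_0$ polylog, the supremum and Lipschitz constant of $\epsilon_d$ are at most $n^{-1/2}\cdot$polylog.

**Step 2 (The term $\theta_d^{-1}$ is analytic).** Since $\mathfrak F\rho\in C_c^\infty$, the function $g$ is entire and bounded by $C/m$ on $|\operatorname{Im}z|\le2/m$. For real $z$, the displacement $t=\theta_d^{-1}(z)-z$ is the unique real solution of
$$
\int_0^te^{-zy-y^2/2}\,dy+\eta\beta_d\frac{(Eg)(z+t)}{\Phi'(z)}=0.
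$$
Now let $|\operatorname{Im}z|<1/m$, and consider the circle $|t|=c/(m+|z|)$ with $c$ small. On it, the integral is within $|t|/2$ of $t$. The second term has modulus at most $C\eta e^{-(\operatorname{Re}z)^2}/m$, which is below $|t|/2$ for small $\eta$.

By Rouché's theorem, there is exactly one root inside the circle. It is simple, so it depends holomorphically on $z$, and by symmetry it is real for real $z$. Thus $\theta_d^{-1}$ extends holomorphically to this strip, with $|\theta_d^{-1}(z)-z|\le1$.

**Step 3 (Polynomial approximation).** Let $k_0:=\lceil(\log n)^2\rceil$ and $S_d(y):=\sum_{j=0}^{k_0}y^{2j+1}-\mu_d$. Where $|\Phi^{-1}(F_d^*(y))|\le2\sqrt{\log n}$, we have $1-y^2\ge c/\sqrt{\log n}$. Hence $|S_d-\Phi^{-1}\circ F_d^*|\le1/n$ there. With probability tending to one, this covers all observations. By monotonicity, it also gives $|\Phi\circ S_d-F_d^*|\le1/n$ on all of $[-1,1]$.

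We have $S_d'\ge1$ on $[-1,1]$, and $|S_d'(z)|\le Ck_0^2$ for $|z|\le1+1/k_0$. So $f_d:=\theta_d^{-1}\circ S_d$ is holomorphic and bounded by $Ck_0$ within distance $c/(mk_0^2)$ of $[-1,1]$. It satisfies $f_d'\ge1/2$ on $[-1,1]$.

By Cauchy's estimate on a Bernstein ellipse, the $j$th Chebyshev coefficient of $f_d$ is at most $Ck_0e^{-cj/(mk_0^2)}$. Truncating the Chebyshev series gives a polynomial $p_d$ of polylog degree $k_1$ with $|p_d-f_d|+|p_d'-f_d'|\le1/n$ on $[-1,1]$.

**Step 4 (Monotone coefficients).** Let $\mathcal B_M$ be the Bernstein operator on $[-1,1]$, with $M=M_n$. The coefficients of $\mathcal B_Mf$ are the values of $f$ at equispaced points. We use the following standard facts (DeVore and Lorentz, 1993):

- $\mathcal B_M$ does not increase the degree of a polynomial.
- $\|\mathcal B_Mf-f\|_\infty$ is at most $\|f''\|_\infty/(2M)$ and at most $\operatorname{Lip}(f)/\sqrt M$.
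- Polynomials of degree $k$ satisfy Markov's inequality $\|p'\|_\infty\le k^2\|p\|_\infty$.

On polynomials of degree at most $k_1$, the operator $\mathcal B_M$ is therefore within $k_1^4/(2M)$ of the identity. For large $C_1$, we can write $p_d=\mathcal B_M\tilde p_d$ with $\|\tilde p_d-p_d\|_\infty+\|\tilde p_d'-p_d'\|_\infty\le1/8$. Define
$$
P_d:=\mathcal B_M(\tilde p_d+\epsilon_d\circ S_d)=p_d+\mathcal B_M(\epsilon_d\circ S_d).
$$
By Step 1, $\epsilon_d\circ S_d$ has Lipschitz constant $n^{-1/2}\cdot$polylog. Hence $\tilde p_d+\epsilon_d\circ S_d$ is increasing and $O(k_0)$, so $\Phi\circ P_d\in\mathcal F_{M_n,B_n}$. For large $C_1$, the Bernstein approximation error of $\epsilon_d\circ S_d$ is at most $n^{-1/2}/(2\log n)$. This proves (15).

Applying the same inversion of $\mathcal B_M$ to $S_d$ shows that $\Phi\circ S_d\in\mathcal F_{M_n,B_n}$. This proves the approximation claim. ∎

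### A.6 Proof of Corollary 1

Let $\mathbb P_1$ be Example 1 with the CDFs of Theorem 3. Along those $n$ with $M_n\ge(\log n)^{C_1}$, that theorem gives $\mathbb P_1(\operatorname{err}_\infty\ge1/\log n)\to1$.

Let $\mathbb P_2$ be Example 1 with $F_0^*=F_1^*=\Phi\circ f$, where $f(y):=y/(1-y^2)+|y|^p/(2p)$ is increasing on $(-1,1)$. For odd $p$, every polynomial of degree at most $M$ has uniform distance at least $cM^{-p}$ from $|y|^p$ on $[-1/2,1/2]$ (Bernstein, 1938). Taking even parts gives the same bound for $f$.

Since $f$ is bounded on that interval, $|\Phi\circ P-\Phi\circ f|\ge c\min\{|P-f|,1\}$ there. So if $M_n<(\log n)^{C_1}$, every member of the class has $\operatorname{err}_\infty\ge c(\log n)^{-pC_1}$ under $\mathbb P_2$. Take $C_p:=pC_1+1$. ∎

## Appendix B. Auxiliary results

**Lemma 1 (Rank scale).** Almost surely, $R_i\le v$ is equivalent to $U_i\le\chi_{D_i}(v)$, for all candidates, all $i$ and all $v\in[0,1]$. Moreover, $\operatorname{err}_q=\max_d\|\chi_d-\mathrm{id}\|_q$ for $q\in\{2,\infty\}$.

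*Proof.* By continuity, $\{F_d\le v\}=\{y\le y_v\}$ for some $y_v\in[-\infty,\infty]$, and $\chi_d(v)=F_d^*(y_v)$. The equivalence can fail only if $U_i$ is one of the countably many values that $F_d^*$ takes on an interval of constancy. This has probability zero.

Let $\psi$ be the composition of $F_d$ with the quantile function of $F_d^*$. For $1\le q<\infty$, integrating
$$
q|u-v|^{q-1}\,\big|\mathbf 1(\psi(u)\le v)-\mathbf 1(u\le v)\big|
$$
over $[0,1]^2$ in either order gives $\|\psi-\mathrm{id}\|_q^q=\|\chi_d-\mathrm{id}\|_q^q$. The left side equals $\int|F_d-F_d^*|^q\,dF_d^*$. For the uniform error, let $q\to\infty$. The essential suprema equal the suprema because the functions are monotone and $[0,1]$-valued and $F_d^*$ is continuous. ∎

**Lemma 2 (Oscillation).** For $v\in[0,1]$, let $\Omega(v,\delta)$ be the supremum of $|A(t)-A^\circ(v)|+\|N(t)-N^\circ(v)\|$ over $t\in[0,1]^2$ with $\max_d|t_d-v|\le\delta$. The following hold uniformly over distributions in Setting 1.

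(i) $\mathbb E\,\Omega(v,\delta)^2\le C\delta$ for all $\delta>0$. For even $p$ and $\delta\ge1/n$, $\mathbb E\,\Omega(v,\delta)^p\le C_p\delta^{p/2}$.

(ii) For $\varepsilon\in[1/n,1]$, the variable $V_\varepsilon(v):=\sup_{\delta>0}(\Omega(v,\delta)-\delta/\sqrt\varepsilon)_+$ satisfies $\mathbb EV_\varepsilon(v)^2\le C\varepsilon$.

(iii) For $\delta\in[1/n,1]$ and $\gamma>0$, $\sup_v\Omega(v,\delta)=O_P(\delta^{1/2-\gamma})$.

*Proof.* (i) We may assume $\delta\le1$. Let $n_\delta:=\#\{i:|U_i-v|\le\delta\}$. First omit $\bar\xi$. On each side of $v$ and for each $d$, the increments are centered partial sums of bounded vectors, ordered by the $U_i$. We symmetrize and then apply the Lévy and Khintchine–Kahane inequalities conditionally on the data (Ledoux and Talagrand, 1991). This bounds the $p$th moment of their supremum by $C_p\mathbb E(n_\delta/n)^{p/2}$.

The term containing $\bar\xi$ is at most a constant times
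$$
\|\sqrt n\,\bar\xi\|\,n_\delta/n\le2\delta\|\sqrt n\,\bar\xi\|+Cn^{-1/2}|n_\delta-\mathbb En_\delta|.
$$
The first summand has $p$th moment $O(\delta^p)$. The second is an increment of the type just treated. The claim now follows from the moments of the binomial variable $n_\delta$.

(ii) Radii $\delta\le\varepsilon$ contribute at most $\Omega(v,\varepsilon)^2$ to $V_\varepsilon(v)^2$. Radii in $(2^{j-1}\varepsilon,2^j\varepsilon]$ contribute at most $\Omega(v,2^j\varepsilon)^6/(2^{j-1}\sqrt\varepsilon)^4$, which has expectation at most $C2^{-j}\varepsilon$. Sum over $j\ge1$.

(iii) We have $\sup_v\Omega(v,\delta)\le2\max_{0\le j\le1/\delta}\Omega(j\delta,2\delta)$. By (i), its $p$th moment is $O(\delta^{p/2-1})$. Take $p>1/\gamma$. ∎

**Lemma 3 (High-frequency noise).** Assume the setting and notation of Steps 3 and 4 of Appendix A.3. For $r_0,r_1,f\in H^1(\mathbb R;\mathcal H)$, define
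$$
\mathbb G(r):=\frac1{\sqrt n}\sum_i\langle r_{D_i}(X_i),\zeta_i\rangle,\qquad
\Pi_n(f):=\sqrt m\,\max_\varsigma\mathbb G\big((q_dg_\varsigma f)_d\big).
$$

(i) There is $K_n=O_P(1)$ such that $|\mathbb G(r)|\le K_n\sqrt m\,\max_d(\|r_d\|_2+\|r_d'\|_2/m)$ for all $r$.

(ii) $\|W\|_{H^2}=O_P(1)$. For every $\alpha>0$ there is $c>0$ such that $\mathbb P(\Pi_n(W')\ge c)\ge1-\alpha$ for large $n$.

*Proof.* (i) The sum $\Sigma_d(\omega):=n^{-1/2}\sum_i\mathbf 1(D_i=d)e^{-\mathrm i\omega X_i}\zeta_i$ has centered terms, so $\mathbb E\|\Sigma_d(\omega)\|^2\le C$. Fourier inversion and Cauchy–Schwarz give the claim with
$$
K_n^2:=\frac Cm\sum_d\int\frac{\|\Sigma_d(\omega)\|^2}{1+\omega^2/m^2}\,d\omega,
$$
which has bounded expectation.

(ii) We first bound $\Pi_n(f)$ for fixed $f$, and then pass to the random function $W'$. Define the continuous seminorm
$$
\|f\|_*:=\int_J\big(\mathbb E\langle f(x),\zeta\rangle^2\big)^{1/2}dx.
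$$

*Fixed $f$.* We have $\Pi_n(f)=\sqrt m\sum_k|G_k|$, where $G_k:=m^{-1}\mathbb G\big((q_d\,\rho(m\cdot-k)f)_d\big)$. Each $G_k$ is a sum of $n$ independent centered terms bounded by $\beta:=C_f/(m\sqrt n)$. Let $\sigma_k^2$ be its variance, and let $J_k:=J\cap[\frac{k-1/2}m,\frac{k+1/2}m]$.

On $J_k$, the functions $|q_d|$ and $\rho(m\cdot-k)$ and the density of $X_1$ are bounded below. Independence of $X_1$ and $\zeta_1$, followed by Cauchy–Schwarz, gives
$$
\sigma_k\ge\frac cm\Big(\int_{J_k}\mathbb E\langle f(x),\zeta\rangle^2dx\Big)^{1/2}\ge\frac c{\sqrt m}\int_{J_k}\big(\mathbb E\langle f(x),\zeta\rangle^2\big)^{1/2}dx.
$$
Since $\mathbb EG_k^4\le3\sigma_k^4+\beta^2\sigma_k^2$, Hölder's inequality gives $\mathbb E|G_k|\ge(\sigma_k-\beta)/\sqrt3$. Therefore
$$
\mathbb E\,\Pi_n(f)\ge c_0\|f\|_*-C_f\sqrt{m/n},
$$
with $c_0$ independent of $f$. Changing one observation changes $\Pi_n(f)$ by at most $C_f/\sqrt{mn}$. By the Efron–Stein inequality, its variance is $O(1/m)$. Hence
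$$
\Pi_n(f)\ge c_0\|f\|_*-o_P(1). \tag{16}
$$

*The limit of $W$.* We have $\kappa\in H^2$ if and only if $\int\omega^4\Lambda^2<\infty$. This holds in case (G), and in case (M) exactly when $\nu>3/4$. By the central limit theorem in the separable Hilbert space $H^2(\mathbb R;\mathcal H)$, $W$ converges in law to a centered Gaussian element $W_\infty$. Its covariance is that of
$$
W_{(1)}:=\big(\kappa(\cdot-X_1)-\mathbb E\,\kappa(\cdot-X_1)\big)\zeta_1.
$$
In particular, $\|W\|_{H^2}=O_P(1)$ and $W'$ is tight in $H^1$.

Suppose that $\|W_{(1)}'\|_*=0$ almost surely. We have $\mathbb E\langle\zeta_1,\zeta_2\rangle^2>0$, and $X_1$ is independent of $\zeta_1$. So $\kappa(x-X_1)-\kappa(x'-X_1)$ would be almost surely constant for distinct $x,x'\in J$. By continuity, it would take the same value at $X_1=x$ and $X_1=x'$. This gives $\kappa(x-x')=\kappa(0)$, which is false.

Some continuous linear functional therefore vanishes on the closed subspace $\{\|\cdot\|_*=0\}$ and has positive variance at $W_\infty'$. Consequently, $\|W_\infty'\|_*>0$ almost surely.

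*Passing to $W'$.* The map $\Pi_n$ is a seminorm, and (i) gives $\Pi_n(f)\le CK_n\|f\|_{H^1}$. Applying (16) on finite nets shows that it holds uniformly on compact subsets of $H^1$. By tightness,
$$
\Pi_n(W')\ge c_0\|W'\|_*-o_P(1).
$$
Since $\|W'\|_*$ converges in law to the positive variable $\|W_\infty'\|_*$, the claim follows. ∎
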